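\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\artanh}{artanh}

\title[Optimal Refinement Inequalities]{Optimal Refinement Inequalities Among Symmetric Divergence Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Taneja arranged six symmetric divergence measures in a chain and refined it by linear inequalities among their differences. The measures are the \textit{triangular} and \textit{Hellinger discriminations} and the \textit{Jensen--Shannon}, \textit{Jeffreys}, \textit{arithmetic-geometric mean} and \textit{symmetric $\chi^2$ divergences}. We improve this refinement in two ways, for strictly positive distributions on finite alphabets. First, we construct differences of every order and prove that, suitably normalized, they form a Stieltjes moment sequence. This yields explicit quadratic inequalities with best constants, and a positive remainder in each of Taneja's inequalities when the distributions differ. Second, we determine the exact joint range of the six measures, and hence all inequalities among them, linear or not, that hold on every finite alphabet. The range is given recursively by sharp bounds, which in general are defined implicitly. Four letters fill it and three do not. We also determine the joint range of the eleven measures in Taneja's later work together with the total variation.
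\end{abstract}

\maketitle

\section{Introduction}

For $n\ge2$, write
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^np_i=1\Big\}.
\]
We study the following measures of the divergence between $P,Q\in\Gamma_n$. The argument $(P\|Q)$ is usually omitted.

\medskip
\textbf{$\bullet$ Triangular and Hellinger Discriminations}
\[
\Delta=\sum_i\frac{(p_i-q_i)^2}{p_i+q_i},\qquad
h=\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 .
\]

\textbf{$\bullet$ Jensen--Shannon Divergence}
\[
I=\frac12\sum_i\Big(p_i\ln\frac{2p_i}{p_i+q_i}+q_i\ln\frac{2q_i}{p_i+q_i}\Big).
\]

\textbf{$\bullet$ J-Divergence and Arithmetic-Geometric Mean Divergence}
\[
J=\sum_i(p_i-q_i)\ln\frac{p_i}{q_i},\qquad
T=\sum_i\frac{p_i+q_i}2\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}}=\frac14J-I .
\]

\textbf{$\bullet$ Symmetric Chi-square Divergence}
\[
\Psi=\sum_i\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i}.
\]

\textbf{$\bullet$ Total Variation and Three Further Measures}
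\begin{gather*}
V=\sum_i|p_i-q_i|,\qquad
d=1-\sum_i\frac{\sqrt{p_i}+\sqrt{q_i}}2\sqrt{\frac{p_i+q_i}2},\\
K_0=\sum_i\frac{(p_i-q_i)^2}{\sqrt{p_iq_i}},\qquad
F=\frac12\sum_i\frac{(p_i^2-q_i^2)^2}{(p_iq_i)^{3/2}} .
\end{gather*}

Taneja \cite[Theorem 3.1]{tan05} proved that
\begin{equation}\label{chain}
\tfrac14\Delta\le I\le h\le\tfrac18J\le T\le\tfrac1{16}\Psi .
\end{equation}
Denote the difference of two terms of this chain by $D$ with the corresponding subscripts, as in $D_{J\Delta}=\frac18J-\frac14\Delta$. The main result of that paper, \cite[Theorem 5.1]{tan05}, is the refinement
\begin{align}
&D_{I\Delta}\le\tfrac23D_{h\Delta}\le2D_{hI}\le D_{TJ},\label{t1}\\
&D_{I\Delta}\le\tfrac23D_{h\Delta}\le\tfrac12D_{J\Delta}\le\tfrac13D_{T\Delta}\le D_{TJ},\label{t2}\\
&D_{TJ}\le\tfrac23D_{Th}\le2D_{Jh}\le\tfrac16D_{\Psi\Delta}\le\tfrac15D_{\Psi I}
\le\tfrac29D_{\Psi h}\le\tfrac14D_{\Psi J}\le\tfrac13D_{\Psi T}.\label{t3}
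\end{align}
He later added $d$ \cite{tan11a}, the measure $K_0$ of Jain and Srivastava \cite{jai}, and the measure $F$ of Kumar and Johnson \cite{kum}. Some differences of differences are compared in \cite{tan10}. The most extensive system we know of is that of \cite{tan11b}. It consists of linear inequalities among the eleven measures
\begin{equation}\label{eleven}
\Delta,\ I,\ M_1=\tfrac12h-d,\ M_2=h-d,\ h,\ M_3=d,\ J,\ T,\ K_0,\ \Psi,\ F .
\end{equation}

Sharp nonlinear bounds are known for pairs of measures. Harremo\"es and Vajda \cite{har} described the joint range of two $f$-divergences. The minimum of a symmetric divergence was found for given $V$ by Gilardoni \cite{gil} (see also Sason \cite{sas}), and for given $\Delta$, under a monotonicity condition, by Nishiyama \cite{nis}. For $m$ constraints, Guntuboyina, Saha and Schiebinger \cite{gun} reduced the search for sharp bounds to an optimization over alphabets of $m+2$ letters. Simi\'c \cite{sim} obtained product inequalities from log-convexity in the order of a power divergence; see also \cite{sv}. Symmetric divergences are also functionals of binary-input symmetric channels. Extremal channels of given capacity are studied in \cite{gui}. Jiang, Ashikhmin, Koetter and Singer \cite{jia} applied Tchebycheff systems to such channels, with constraints corresponding to $I$ and $\Delta$. The idea of Section 5 is closest to theirs.

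Our aim is to strengthen \eqref{t1}--\eqref{t3} and then to find the best possible inequalities among these measures. Section 3 introduces differences of every order. Theorem \ref{thm:mom} shows that their normalizations form a moment sequence, and Corollary \ref{cor:rem} deduces a positive remainder for each inequality in \eqref{t1}--\eqref{t3} when $P\ne Q$. Theorem \ref{thm:range} gives the exact joint range, over all $n$, of the measures in \eqref{chain} and of those in \eqref{eleven}, with or without $V$. Every inequality among them that is valid for all $n$ is a consequence of this description. The one substantial result we use without proof is the classical Markov--Krein theorem.

\section{Csisz\'ar's $f$-Divergence and Its Kernel}

Let $\mathcal M$ be the set of finitely supported probability measures on $[0,1)$. To $P,Q\in\Gamma_n$ we attach
\[
\mu_{PQ}=\sum_{i=1}^n\frac{p_i+q_i}2\,\delta_{t_i}\in\mathcal M,
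\qquad t_i=\frac{|p_i-q_i|}{p_i+q_i}.
\]
This substitution is standard; it appears, for instance, in Tops\o e \cite{top}. We say that a divergence measure $X$ has \textit{kernel} $\phi$ if $X(P\|Q)=\int\phi\,d\mu_{PQ}$ for all $P,Q$. Extend $\phi$ to an even function. Then $X$ is Csisz\'ar's $f$-divergence $\sum_iq_if(p_i/q_i)$, where
\begin{equation}\label{fdiv}
f(x)=\frac{x+1}2\,\phi\Big(\frac{x-1}{x+1}\Big),\qquad
f''(x)=\frac2{(x+1)^3}\,\phi''\Big(\frac{x-1}{x+1}\Big),
\end{equation}
the second formula holding when the extension is smooth. Throughout, we put
\[
z=z(t)=(1-t^2)^{-1/2}.
\]
This is an increasing map of $[0,1)$ onto $[1,\infty)$.

\begin{example}\label{ex:ker}
The kernel of $\frac12V$ is $t$. Substituting $m(1\pm t)$ for $p_i$ and $q_i$ gives the other kernels:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
X&\phi_X(t)&\phi_X''(t)\\ \hline
\frac14\Delta&\frac12t^2&1\\
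I&\frac12[(1+t)\ln(1+t)+(1-t)\ln(1-t)]&z^2\\
4d&4-2\sqrt{1+t}-2\sqrt{1-t}&G(z)\\
h&1-z^{-1}&z^3\\
\frac18J&\frac12t\artanh t&z^4\\
T&\ln z&2z^4-z^2\\
\frac18K_0&\frac12(z-z^{-1})&\frac12(3z^5-z^3)\\
\frac1{16}\Psi&\frac12(z^2-1)&4z^6-3z^4\\
\frac1{16}F&\frac12(z^3-z)&\frac12(15z^7-15z^5+2z^3)
\end{array}
\]
Here $G(z)=2^{-1/2}(2z^2-z)\sqrt{z^2+z}$. The last column follows from $z'=tz^3$ and $t^2z^2=z^2-1$, which give
\[
(z^a)''=a(a+2)z^{a+4}-a(a+1)z^{a+2}.
\]
For $4d$ we also use $(1+t)^{3/2}+(1-t)^{3/2}=(2-z^{-1})\sqrt{2+2z^{-1}}$.

Each kernel in the table satisfies $\phi(0)=\phi'(0)=0$. It is therefore nonnegative and increasing, and it is determined by $\phi''$.
\end{example}

\begin{lemma}\label{lem:real}
If $\mu\in\mathcal M$ has $r$ atoms and $n\ge r+1$, then $\mu=\mu_{PQ}$ for some $P,Q\in\Gamma_n$.
\end{lemma}

\begin{proof}
Write $\mu=\sum_jw_j\delta_{\tau_j}$. Lay intervals of lengths $w_j\tau_j$ end to end and cut their union at its midpoint. This splits at most one atom into two pieces. Hence $\mu=\sum_iw_i'\delta_{\tau_i'}$ with at most $r+1$ terms, all $w_i'>0$, and there are signs $\varepsilon_i$ with $\sum_i\varepsilon_iw_i'\tau_i'=0$. Take
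\[
p_i=w_i'(1+\varepsilon_i\tau_i'),\qquad q_i=w_i'(1-\varepsilon_i\tau_i').
\]
To increase the number of letters, replace a letter $(p_i,q_i)$ by two copies of $(p_i/2,q_i/2)$.
\end{proof}

\section{Differences of Higher Order}

For $k\ge1$, define
\[
g_k(z)=(z-1)^{k-1}\big((k-1)z+1\big),\qquad
e_k(t)=\int_0^t(t-s)\,g_k(z(s))\,ds .
\]
Let $E_k$ be the measure with kernel $e_k$. Since $e_k''=g_k(z)>0$ for $t>0$, we have $E_k>0$ whenever $P\ne Q$. By \eqref{fdiv}, $E_k$ is an $f$-divergence with convex $f$. From $z-1\sim t^2/2$ we get
\begin{equation}\label{asym}
e_k(t)\sim\frac{t^{2k}}{2^k(2k-1)}\qquad(t\to0).
\end{equation}

\begin{example}
We have $g_1=1$, $g_2=z^2-1$, and
\begin{gather*}
g_3=2z^3-3z^2+1,\qquad g_4=3z^4-8z^3+6z^2-1,\\
\tfrac45(6g_5+g_6)=4z^6-36z^4+64z^3-36z^2+4 .
\end{gather*}
Put $E_*=\frac45(6E_5+E_6)$. Comparison with Example \ref{ex:ker} gives
\begin{equation}\label{Es}
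\begin{aligned}
E_1&=\tfrac14\Delta, &
E_4&=\tfrac38J-8h+6I-\tfrac14\Delta,\\
E_2&=I-\tfrac14\Delta, &
E_*&=\tfrac1{16}\Psi-\tfrac{33}8J+64h-36I+\Delta.\\
E_3&=2h-3I+\tfrac14\Delta,
\end{aligned}
\end{equation}
These five quantities involve only the measures in \eqref{chain}. With $K_0$ and $F$ we can also express $E_5$, $E_6=\frac54E_*-6E_5$ and $E_7$:
\begin{align*}
E_5&=\tfrac13K_0-\tfrac{15}8J+\tfrac{64}3h-10I+\tfrac14\Delta,\\
E_7&=\tfrac1{20}F-\tfrac{35}{64}\Psi+\tfrac{15}2K_0-\tfrac{525}{32}J+\tfrac{496}5h-21I+\tfrac14\Delta .
\end{align*}
\end{example}

\begin{example}\label{ex:table}
Inverting \eqref{Es}, we find $I=E_1+E_2$ and
\begin{align*}
h&=E_1+\tfrac32E_2+\tfrac12E_3, &
T&=E_1+3E_2+\tfrac83E_3+\tfrac23E_4,\\
\tfrac18J&=E_1+2E_2+\tfrac43E_3+\tfrac13E_4, &
\tfrac1{16}\Psi&=E_1+6E_2+12E_3+11E_4+E_* .
\end{align*}
So each term of \eqref{t1}--\eqref{t3} equals $E_2+\alpha E_3+\beta E_4+\gamma E_*$, with the following coefficients.
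\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
&\alpha&\beta&\gamma\\ \hline
D_{I\Delta}&0&0&0\\
\frac23D_{h\Delta}&\frac13&0&0\\
2D_{hI}&1&0&0\\
\frac12D_{J\Delta}&\frac23&\frac16&0\\
\frac13D_{T\Delta}&\frac89&\frac29&0\\
D_{TJ}&\frac43&\frac13&0\\
\frac23D_{Th}&\frac{13}9&\frac49&0
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
&\alpha&\beta&\gamma\\ \hline
2D_{Jh}&\frac53&\frac23&0\\
\frac16D_{\Psi\Delta}&2&\frac{11}6&\frac16\\
\frac15D_{\Psi I}&\frac{12}5&\frac{11}5&\frac15\\
\frac29D_{\Psi h}&\frac{23}9&\frac{22}9&\frac29\\
\frac14D_{\Psi J}&\frac83&\frac83&\frac14\\
\frac13D_{\Psi T}&\frac{28}9&\frac{31}9&\frac13
\end{array}
\]
At every step of \eqref{t1}--\eqref{t3}, $\alpha$ increases strictly, while $\beta$ and $\gamma$ do not decrease.
\end{example}

\begin{remark}
All of \eqref{t1}--\eqref{t3} thus follows from the three inequalities $E_3,E_4,E_*\ge0$. The last two can be written as
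\begin{equation}\label{hlin}
\tfrac9{16}I+\tfrac{33}{512}J-\tfrac1{64}\Delta-\tfrac1{1024}\Psi
\le h\le\tfrac34I+\tfrac3{64}J-\tfrac1{32}\Delta .
\end{equation}
Neither is a nonnegative combination of \eqref{chain}--\eqref{t3}, because every nonzero such combination has a positive coefficient of $E_2$ or $E_3$. By \eqref{asym}, the kernels of the gaps in \eqref{t1}--\eqref{t3} have order $t^6$ at $0$. Those of the two gaps in \eqref{hlin} have orders $t^{10}$ and $t^8$.
\end{remark}

\section{Refinement Inequalities}

Following \eqref{asym}, we normalize the differences by setting
\[
\Lambda_0=1+\tfrac14\Delta,\qquad \Lambda_k=2^k(2k-1)E_k\quad(k\ge1).
\]
Let $\lambda_k$ be the kernel of $\Lambda_k$. Thus $\lambda_0=1+t^2/2$ and $\lambda_1=t^2$.

\begin{theorem}\label{thm:mom}
Let $P,Q\in\Gamma_n$ with $P\ne Q$, and put
\[
Y=\max_i\frac{(\sqrt{p_i}-\sqrt{q_i})^2}{\sqrt{p_iq_i}}.
\]
There is a positive measure $\pi$ with support $[0,Y]$ such that
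\begin{equation}\label{mom}
\Lambda_k=\int y^k\,d\pi(y)\qquad(k=0,1,2,\dots).
\end{equation}
Consequently $\det(\Lambda_{r+i+j})_{i,j=0}^N>0$ for all $r,N\ge0$, and
\begin{equation}\label{ratio}
\frac{V^2}4\le\Lambda_1<\frac{\Lambda_2}{\Lambda_1}<\frac{\Lambda_3}{\Lambda_2}
<\frac{\Lambda_4}{\Lambda_3}<\dots<Y .
\end{equation}
In particular, the quantities \eqref{Es} satisfy
\begin{equation}\label{quad}
E_2>\frac13E_1^2,\qquad E_3>\frac95\,\frac{E_2^2}{E_1},\qquad
E_4>\frac{25}{21}\,\frac{E_3^2}{E_2},\qquad E_*>\frac{392}{75}\,\frac{E_4^2}{E_3}.
\end{equation}
None of the constants in \eqref{quad} can be increased, even for $n=2$.
\end{theorem}

The proof rests on two propositions about a fixed $t\in(0,1)$. Let $a=\sqrt{z(t)-1}$. The substitution $z(s)=1+v^2$ maps $s\in[0,t]$ onto $v\in[0,a]$, and its inverse is
\[
s(v)=\frac{v\sqrt{2+v^2}}{1+v^2}.
\]
Define
\begin{equation}\label{omega}
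\omega(v)=(1+v^2)\big(t-s(v)\big)^2
=(1+t^2)(1+v^2)-2tv\sqrt{2+v^2}-\frac1{1+v^2}.
\end{equation}
The first expression shows that $\omega(a)=\omega'(a)=0$ and $\omega''(a)\ge0$. The second gives $\omega(0)=t^2$ and $\omega''(0)=4+2t^2$.

\begin{proposition}\label{pro:third}
We have $\omega'''(v)<0$ for $0<v\le a$.
\end{proposition}

\begin{proof}
Direct differentiation gives
\[
\big(v\sqrt{2+v^2}\,\big)'''=\frac{12}{(2+v^2)^{5/2}},\qquad
\Big(\frac1{1+v^2}\Big)'''=\frac{24v(1-v^2)}{(1+v^2)^4}.
\]
Write $\zeta=1+v^2$. Since $t\ge s(v)=v\sqrt{\zeta+1}/\zeta$, we obtain
\begin{align*}
-\frac{\omega'''(v)}{24}
&=\frac t{(\zeta+1)^{5/2}}-\frac{v(\zeta-2)}{\zeta^4}\\
&\ge\frac v{\zeta(\zeta+1)^2}-\frac{v(\zeta-2)}{\zeta^4}
=\frac{v(3\zeta+2)}{\zeta^4(\zeta+1)^2}>0.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{pro:pit}
There is a positive measure $\pi_t$ with support $[0,2a^2]$ such that $\int y^k\,d\pi_t=\lambda_k(t)$ for every $k\ge0$.
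\end{proposition}

\begin{proof}
Let $\pi_t$ be the image under $v\mapsto2v^2$ of the measure
\[
\tfrac14\big[\omega''(a)\,\delta_a-\omega'''(v)\,dv\big]\qquad\text{on }[0,a].
\]
By Proposition \ref{pro:third}, it is positive and has the stated support. Its moments are
\[
c_k=2^{k-2}\Big[a^{2k}\omega''(a)-\int_0^av^{2k}\omega'''(v)\,dv\Big].
\]
First, $c_0=\frac14\omega''(0)=\lambda_0(t)$. For $k\ge1$, two integrations by parts give
\[
c_k=-2^{k-1}k(2k-1)\int_0^av^{2k-2}\omega'(v)\,dv .
\]
Hence $c_1=\omega(0)=\lambda_1(t)$. For $k\ge2$, a third integration by parts gives
\begin{equation}\label{ck}
c_k=2^k(2k-1)\,k(k-1)\int_0^av^{2k-3}\omega(v)\,dv .
\end{equation}
On the other hand, for $k\ge2$ we have $g_k(1)=0$ and $g_k'(z)=k(k-1)z(z-1)^{k-2}$. Integrating by parts in the definition of $e_k$, and substituting $z(s)=1+v^2$, we get
\[
e_k(t)=\frac12\int_0^t(t-s)^2\,\frac{d}{ds}g_k(z(s))\,ds
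=k(k-1)\int_0^av^{2k-3}\omega(v)\,dv .
\]
Together with \eqref{ck}, this shows that $c_k=\lambda_k(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mom}]
Put $\pi_0=\delta_0$ and $\pi=\sum_i\frac12(p_i+q_i)\pi_{t_i}$. Proposition \ref{pro:pit} gives \eqref{mom}. The support of $\pi$ is $[0,Y]$, because
\[
2(z(t_i)-1)=\frac{(\sqrt{p_i}-\sqrt{q_i})^2}{\sqrt{p_iq_i}}.
\]
For every nonzero real vector $(b_0,\dots,b_N)$,
\[
\sum_{i,j}b_ib_j\Lambda_{r+i+j}=\int y^r\Big(\sum_ib_iy^i\Big)^2d\pi>0 .
\]
So the Hankel determinants are positive. The case $N=1$ shows that $\Lambda_{k+1}/\Lambda_k$ is strictly increasing, and \eqref{mom} shows that it is less than $Y$.

For $t>0$ we have $e_2''=z^2-1>t^2$, and so $\lambda_2>t^4$. Jensen's inequality now gives
\[
\Lambda_2>\int t^4d\mu_{PQ}\ge\Lambda_1^2,\qquad
\Lambda_1=\int t^2d\mu_{PQ}\ge\tfrac14V^2 .
\]
This completes the proof of \eqref{ratio}.

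The first three inequalities in \eqref{quad} follow from \eqref{ratio}, since
\[
(\Lambda_1,\Lambda_2,\Lambda_3,\Lambda_4)=(2E_1,12E_2,40E_3,112E_4).
\]
The fourth follows from $60E_*=\Lambda_5+\frac3{44}\Lambda_6>\Lambda_4^2/\Lambda_3$.

Finally, take $P=(\frac{1+t}2,\frac{1-t}2)$ and $Q=(\frac{1-t}2,\frac{1+t}2)$, so that $\mu_{PQ}=\delta_t$. As $t\to0$, \eqref{asym} gives $\Lambda_k\sim t^{2k}$ and $60E_*\sim t^{10}$. The ratio of the two sides of each inequality in \eqref{quad} therefore tends to $1$.
\end{proof}

Example \ref{ex:table} and \eqref{quad} give the following improvement of \cite[Theorem 5.1]{tan05}.

\begin{corollary}\label{cor:rem}
Let $A\le B$ be any inequality in \eqref{t1}--\eqref{t3}. Let $(\alpha',\beta',\gamma')$ be the row of $B$ minus the row of $A$ in Example \ref{ex:table}. If $P\ne Q$, then
\[
B-A>\frac{9\alpha'}5\,\frac{E_2^2}{E_1}+\frac{25\beta'}{21}\,\frac{E_3^2}{E_2}
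+\frac{392\gamma'}{75}\,\frac{E_4^2}{E_3}>0 .
\]
\end{corollary}

For example, when $P\ne Q$ the first inequality in \eqref{t1} becomes
\[
D_{I\Delta}+\frac{12}5\,\frac{D_{I\Delta}^2}{\Delta}<\frac23D_{h\Delta},
\]
and the constant $12/5$ is best possible.

\section{Optimal Inequalities Among the Measures}

Consider the lists
\begin{align*}
\mathcal A&=\big(\tfrac14\Delta,\ I,\ h,\ \tfrac18J,\ \tfrac1{16}\Psi\big),\\
\mathcal B&=\big(\tfrac14\Delta,\ I,\ 4d,\ h,\ \tfrac18J,\ \tfrac18K_0,\ \tfrac1{16}\Psi,\ \tfrac1{16}F\big).
\end{align*}
Let $\mathcal A_V$ and $\mathcal B_V$ be the same lists with $\frac12V$ placed in front. The measures in \eqref{chain} are linear functions of $\mathcal A$, and those in \eqref{eleven} are linear functions of $\mathcal B$.

Fix one of the four lists, and write it as $(X_1,\dots,X_m)$, with kernels $\phi_1,\dots,\phi_m$. For $1\le k\le m$, the \textit{joint range} of its first $k$ members is
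\[
\mathcal R_k=\big\{(X_1,\dots,X_k)(P\|Q)\ :\ P,Q\in\Gamma_n,\ n\ge2\big\}.
\]
Put $\Phi_k=(\phi_1,\dots,\phi_k)$. A probability measure $\mu$ \textit{represents} $x\in\mathbb R^k$ if $\int\Phi_k\,d\mu=x$. By Lemma \ref{lem:real}, $\mathcal R_k$ is the set of points represented by members of $\mathcal M$. In particular, it is convex.

The kernels up to and including that of $h$ are bounded, and we extend them continuously to $t=1$. Those of $J,K_0,\Psi,F$ grow as constant multiples of $\ln z,z,z^2,z^3$. Hence
\begin{equation}\label{growth}
\text{if $\phi_{k+1}$ is unbounded, then }\ \Phi_k(t)/\phi_{k+1}(t)\to0\ \text{ as }t\to1 .
\end{equation}

The \textit{index} of a finitely supported measure on a closed interval is the number of its atoms, with each interior atom counted twice. This is twice the index used in \cite{ks}. Unless another interval is named, we mean $[0,1]$.

\begin{theorem}\label{thm:range}
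For each of the lists $\mathcal A,\mathcal B,\mathcal A_V,\mathcal B_V$, the following statements hold.
\begin{itemize}
\item[(i)] Every $x\in\mathcal R_k$ is represented by exactly one $\mu_x\in\mathcal M$ of index at most $k+1$. We call $x$ \emph{regular} if this index equals $k+1$, and \emph{singular} otherwise. We have $\mathcal R_1=[0,\phi_1(1))$, and $0$ is its only singular point.

\item[(ii)] Let $k<m$ and $x\in\mathcal R_k$. If $x$ is regular and $\phi_{k+1}$ is bounded, then exactly one probability measure $\mu^x$ on $[0,1]$ represents $x$, has index $k+1$, and has an atom at $1$. Put
\[
\ell_k(x)=\int\phi_{k+1}\,d\mu_x,
\]
and, for regular $x$,
\[
u_k(x)=\begin{cases}\int\phi_{k+1}\,d\mu^x,&\phi_{k+1}\text{ bounded},\\
\infty,&\phi_{k+1}\text{ unbounded}.\end{cases}
\]
Then
\begin{equation}\label{fibre}
\{y:(x,y)\in\mathcal R_{k+1}\}=
\begin{cases}[\ell_k(x),u_k(x)),&x\text{ regular},\\
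\{\ell_k(x)\},&x\text{ singular}.\end{cases}
\end{equation}
A pair with $(X_1,\dots,X_k)=x$ has $X_{k+1}=\ell_k(x)$ if and only if $\mu_{PQ}=\mu_x$. A point $(x,y)\in\mathcal R_{k+1}$ is regular if and only if $y>\ell_k(x)$.

\item[(iii)] For every $n\ge\lfloor m/2\rfloor+2$, each point of $\mathcal R_m$ is attained by a pair in $\Gamma_n$. For odd $m$ this fails for every smaller $n$. Thus the least sufficient alphabet has four letters for $\mathcal A$, and six letters for $\mathcal B_V$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) determine $\mathcal R_m$ recursively. For regular $x$, each of the measures $\mu_x$ and $\mu^x$ has $k$ free parameters, and these are fixed by the $k$ equations $\int\Phi_k\,d\mu=x$.

We divide the proof into three propositions. Continuous functions $(\psi_0,\dots,\psi_k)$ form a \textit{T-system} on an interval if $\det(\psi_i(t_j))>0$ whenever $t_0<\dots<t_k$ lie in it. This property is preserved by an increasing change of variable and by multiplying all the functions by one positive continuous function. It is also preserved by replacing a function with a positive multiple of itself plus a linear combination of its predecessors.

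We use the following classical theorem; see \cite[Ch.~II, \S\S2--3, and Ch.~III, \S1]{ks} or \cite[Ch.~III--IV]{kn}.

\begin{theorem}[Markov--Krein]\label{thm:mk}
Let $(1,\psi_1,\dots,\psi_k)$ be a T-system on $[0,b]$. Let $S\subset\mathbb R^k$ be the set of vectors $\int(\psi_1,\dots,\psi_k)\,d\mu$, where $\mu$ runs over the probability measures on $[0,b]$. Indices are taken relative to $[0,b]$.
\begin{itemize}
\item[(a)] A point of $S$ is a boundary point if and only if it has a representing measure of index at most $k$. It then has no other representing measure.
\item[(b)] An interior point of $S$ has exactly two representing measures of index $k+1$. The \emph{lower} one has no atom at $b$, and the \emph{upper} one has an atom at $b$.
\item[(c)] Suppose that $(1,\psi_1,\dots,\psi_{k+1})$ is also a T-system on $[0,b]$. Among the measures representing an interior point, $\int\psi_{k+1}\,d\mu$ is minimized by the lower one alone and maximized by the upper one alone.
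\end{itemize}
\end{theorem}

The next lemma is also standard.

\begin{lemma}\label{lem:int}
Let $U_1,\dots,U_k$ be continuous on an interval $W$. Suppose that $(U_1',\dots,U_k')$ is a T-system on the interior of $W$. Then $(1,U_1,\dots,U_k)$ is a T-system on $W$. If $W$ contains its left endpoint and all the $U_i$ vanish there, then $(U_1,\dots,U_k)$ is a T-system on the interior of $W$.
\end{lemma}

\begin{proof}
In the determinant of $(1,U_1,\dots,U_k)$ at $t_0<\dots<t_k$, subtract from each column the preceding one. Then apply the mean value theorem to one column at a time. The determinant becomes
\[
\det\big(U_i(t_j)-U_i(t_{j-1})\big)_{i,j=1}^k
=\det\big(U_i'(s_j)\big)_{i,j=1}^k\prod_{j=1}^k(t_j-t_{j-1})>0,
\]
where $t_{j-1}<s_j<t_j$. For the second assertion, take $t_0$ to be the left endpoint.
\end{proof}

\begin{proposition}\label{pro:T}
For each of the four lists and each $k\le m$, the functions $(1,\phi_1,\dots,\phi_k)$ form a T-system on $[0,1)$. If $\phi_k$ is bounded, they form a T-system on $[0,1]$.
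\end{proposition}

\begin{proof}
We first show that $(\phi_1'',\dots,\phi_k'')$ is a T-system on $(0,1)$ for the lists $\mathcal A$ and $\mathcal B$. By Example \ref{ex:ker} and the invariance properties above, it suffices to treat the initial segments of
\[
(1,z^2,z^3,z^4,z^6)\qquad\text{and}\qquad(1,z^2,G,z^3,z^4,z^5,z^6,z^7)
\]
on $1<z<\infty$. A segment that does not contain $G$ gives a generalized Vandermonde determinant, which is positive.

The other segments have the form $(1,z^2,G,z^3,\dots,z^{j+2})$ with $j\ge0$. Apply Lemma \ref{lem:int} and divide the derivatives by $z$. It remains to prove that $(1,H,z,\dots,z^j)$ is a T-system, where $H=G'/z$. By the mean value theorem for divided differences, its determinant at $z_0<\dots<z_{j+1}$ is
\begin{equation}\label{detH}
\frac{(-1)^jH^{(j+1)}(\xi)}{(j+1)!}\prod_{i<l}(z_l-z_i)
\end{equation}
for some $\xi>1$. With $A(z)=\sqrt{z^2+z}$, we compute
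\[
H=\frac{3(4z^2+2z-1)}{2\sqrt2\,A}=\frac3{\sqrt2}\,(2A-A'),\qquad
A''=-\tfrac14z^{-3/2}(z+1)^{-3/2}.
\]
We have $A'>0$, and Leibniz's rule applied to $A''$ shows that $(-1)^jA^{(j+1)}>0$ for all $j\ge1$ as well. Hence
\[
(-1)^jH^{(j+1)}=\frac3{\sqrt2}\Big[2(-1)^jA^{(j+1)}+(-1)^{j+1}A^{(j+2)}\Big]>0 ,
\]
so \eqref{detH} is positive.

Since $\phi_i'(0)=0$, Lemma \ref{lem:int} now shows that both $(\phi_1',\dots,\phi_k')$ and $(1,\phi_1',\dots,\phi_k')$ are T-systems on $(0,1)$. Apply the lemma again, with $W=[0,1)$, or with $W=[0,1]$ if the kernels are bounded. The first system gives $(1,\phi_1,\dots,\phi_k)$, which settles $\mathcal A$ and $\mathcal B$. The second gives $(1,t,\phi_1,\dots,\phi_k)$. Together with the trivial system $(1,t)$, this settles $\mathcal A_V$ and $\mathcal B_V$.
\end{proof}

For $0<b<1$, let $S_b$ be the set $S$ of Theorem \ref{thm:mk} for $(1,\phi_1,\dots,\phi_k)$ on $[0,b]$. By parts (a) and (b) of that theorem, $S_b\subset\mathcal R_k$. If all atoms of $\mu\in\mathcal M$ lie to the left of $b$, then $\mu$ has the same index on $[0,b]$ as on $[0,1]$.

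\begin{proposition}\label{pro:low}
Every $x\in\mathcal R_k$ is represented by exactly one $\mu_x\in\mathcal M$ of index at most $k+1$. If $x$ is singular, no other member of $\mathcal M$ represents it. If $x$ is regular, it is an interior point of $\mathcal R_k$. If $k<m$ and $\mu\in\mathcal M$ represents $x$, then
\[
\int\phi_{k+1}\,d\mu\ge\ell_k(x),
\]
with equality only for $\mu=\mu_x$.
\end{proposition}

\begin{proof}
Let $\mu\in\mathcal M$ represent $x$, and choose $b<1$ to the right of its atoms. If $x$ is a boundary point of $S_b$, then $\mu$ itself has index at most $k$. Otherwise the lower representing measure on $[0,b]$ has index $k+1$ and no atom at $b$. In both cases we obtain a representing measure $\mu_x\in\mathcal M$ of index at most $k+1$.

Now let $\mu\in\mathcal M$ be any measure representing $x$. Choose $b<1$ to the right of the atoms of both $\mu$ and $\mu_x$. If $\mu_x$ has index at most $k$, then Theorem \ref{thm:mk}(a) gives $\mu=\mu_x$.

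Suppose that $\mu_x$ has index $k+1$. By (a), $x$ is interior to $S_b$, and hence to $\mathcal R_k$, and $\mu$ has index at least $k+1$. By (b), $\mu_x$ is the lower representing measure, and $\mu=\mu_x$ if $\mu$ has index $k+1$. This proves uniqueness. The inequality and its case of equality follow from (c).
\end{proof}

\begin{proposition}\label{pro:up}
Let $k<m$, and let $x\in\mathcal R_k$ be regular. If $\phi_{k+1}$ is bounded, then $\mu^x$ exists and is unique. In all cases, the supremum of $\int\phi_{k+1}\,d\mu$ over the measures $\mu\in\mathcal M$ representing $x$ is $u_k(x)$, and it is not attained.
\end{proposition}

\begin{proof}
We use the facts that $x$ is interior to $\mathcal R_k$ and that $\phi_{k+1}\ge0$.

Suppose first that $\phi_{k+1}$ is unbounded. Fix $C>0$. For $s$ near $1$, put
\[
\eta=\frac C{\phi_{k+1}(s)},\qquad x'=\frac{x-\eta\,\Phi_k(s)}{1-\eta}.
\]
As $s\to1$, we have $\eta\to0$, and $x'\to x$ by \eqref{growth}. So for $s$ close enough to $1$, some $\nu\in\mathcal M$ represents $x'$. The measure $\eta\delta_s+(1-\eta)\nu$ represents $x$, and its integral of $\phi_{k+1}$ is at least $C$. Hence the supremum is infinite.

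Suppose now that $\phi_{k+1}$ is bounded. By Proposition \ref{pro:T}, Theorem \ref{thm:mk} applies on $[0,1]$. Its set $S$ contains $\mathcal R_k$, so $x$ is interior to $S$. Thus $\mu^x$ exists and is unique, being the upper representing measure. Since $\mu^x\notin\mathcal M$, part (c) gives $\int\phi_{k+1}\,d\mu<u_k(x)$ for every $\mu\in\mathcal M$ representing $x$.

To approach this bound, move the atom of $\mu^x$ from $1$ to $s<1$. Call the resulting measure $\nu_s$, and let $x_s$ be the point it represents. Fix $\eta\in(0,1)$. As $s\to1$, the point $(x-(1-\eta)x_s)/\eta$ tends to $x$, so it is eventually represented by some $\nu\in\mathcal M$. Then $(1-\eta)\nu_s+\eta\nu$ represents $x$. Its integral of $\phi_{k+1}$ is at least $(1-\eta)\int\phi_{k+1}\,d\nu_s$, which tends to $(1-\eta)u_k(x)$ as $s\to1$. Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
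Part (i) follows from Proposition \ref{pro:low}. For $k=1$, the members of $\mathcal M$ of index at most $2$ are the point masses, and only $\delta_0$ has index $1$.

The left side of \eqref{fibre} is an interval, because $\mathcal R_{k+1}$ is convex. Propositions \ref{pro:low} and \ref{pro:up} identify its endpoints and the case of equality. A point $(x,y)\in\mathcal R_{k+1}$ is singular exactly when it has a representing measure in $\mathcal M$ of index at most $k+1$. Such a measure must be $\mu_x$, so this happens exactly when $y=\ell_k(x)$. This proves (ii).

A member of $\mathcal M$ of index at most $m+1$ has at most $\lfloor m/2\rfloor+1$ atoms. The first assertion of (iii) therefore follows from (i) and Lemma \ref{lem:real}.

Let $m$ be odd and $n\le\lfloor m/2\rfloor+1$. Then $\Gamma_n\times\Gamma_n$ has dimension $2n-2<m$. Its image under the locally Lipschitz map $(X_1,\dots,X_m)$ has Lebesgue measure zero in $\mathbb R^m$. But $\mathcal R_m$ has interior points, since it is convex and $1,\phi_1,\dots,\phi_m$ are linearly independent. So the image is not all of $\mathcal R_m$.
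\end{proof}

\begin{example}\label{ex:six}
We write out the theorem for the six measures in \eqref{chain}. The regular points of $\mathcal R_5$ are the solutions of the following successive conditions.
\begin{itemize}
\item[(a)] $0<\Delta<2$ and $\phi_I(\sqrt{\Delta/2}\,)<I<\frac12\Delta\ln2$. These two bounds for $I$ are known; see \cite{nis} and \cite{top}.

\item[(b)] We have
\[
\frac{\Delta}{2(1+\sqrt{1-\tau^2}\,)}<h<1-\frac{2-\Delta}{2\sqrt{1-\sigma^2}},
\]
where $\tau,\sigma\in(0,1)$ are determined by
\[
\frac{\phi_I(\tau)}{\tau^2}=\frac{2I}\Delta,\qquad
\frac{\ln2-\phi_I(\sigma)}{1-\sigma^2}=\frac{2(\ln2-I)}{2-\Delta}.
\]
Here $\mu_x$ has atoms $0,\tau$, and $\mu^x$ has atoms $\sigma,1$. Both left sides are strictly increasing, since $\phi_I(t)=\sum_{j\ge1}t^{2j}/(2j(2j-1))$.

\item[(c)] $J>4\sum_{j=1}^2w_j\tau_j\artanh\tau_j$. Here $w_1\delta_{\tau_1}+w_2\delta_{\tau_2}$, with $0<\tau_1<\tau_2<1$, is the unique probability measure of this form with the given values of $\Delta,I,h$.

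\item[(d)] $\Psi>8\sum_{j=1}^2\tilde w_j\tilde\tau_j^2/(1-\tilde\tau_j^2)$. Here $\tilde w_0\delta_0+\tilde w_1\delta_{\tilde\tau_1}+\tilde w_2\delta_{\tilde\tau_2}$, with $0<\tilde\tau_1<\tilde\tau_2<1$, is the unique probability measure of this form with the given values of $\Delta,I,h,J$.
\end{itemize}
The singular points arise when one of the lower bounds is an equality. This fixes $\mu_{PQ}$, and with it all the later measures. In every case $T=\frac14J-I$.

For instance, let $\Delta=1$ and $I=0.3$. Then \eqref{t1} gives $h\ge0.325$, and \eqref{quad} gives $h>0.334$. The exact set of values of $h$ is, to three decimals, $[0.337,\,0.368)$.
\end{example}

\section{Final Comments}

\begin{itemize}
\item[(i)] Theorem \ref{thm:range} is a necessary and sufficient condition, so no further inequality among these measures can hold for all $n$ without following from it. It also covers the measure of Dragomir, \v Sunde and Bu\c se \cite{dsb} considered in \cite{tan05}, since
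\[
D^*=\sum_i\frac{(p_i-q_i)^4}{(p_iq_i)^{3/2}}=2F-4K_0 .
\]

\item[(ii)] The moment property in Theorem \ref{thm:mom} is sharp for nearby distributions. Let $\sum_jw_j\delta_{y_j}$ be any finitely supported probability measure on $[0,\infty)$. For small $\varepsilon>0$, Lemma \ref{lem:real} gives a pair with $\mu_{PQ}=\sum_jw_j\delta_{\sqrt{\varepsilon y_j}}$. By \eqref{asym},
\[
\varepsilon^{-k}\Lambda_k\to\sum_jw_jy_j^k\qquad(\varepsilon\to0)
\]
for every $k\ge0$. Thus the moment sequence of each such measure is a limit of rescaled sequences $(\Lambda_k)$.

\item[(iii)] For the six measures in \eqref{chain}, Theorem \ref{thm:range} gives the exact range on $\Gamma_n$ for each $n\ge4$. For $n=2$ and $n=3$ all our inequalities remain valid, but the range is smaller and we have not described it. For the lists $\mathcal A_V$ and $\mathcal B$, where $m$ is even, we do not claim that the alphabet size in Theorem \ref{thm:range}(iii) is minimal.
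\end{itemize}

\end{document}
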